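# Semidefinite Programming for High-Rank Matrix Sensing: Every Ground Truth versus Most Ground Truths

Claude

*Autonomous unpublished manuscript*

## Abstract

Trace minimization is the standard semidefinite program (SDP) for recovering an $n\times n$ positive semidefinite matrix of rank $r$ from linear measurements. Yalcin, Ma, Lavaei and Sojoudi showed that the restricted isometry constant $\delta_{2r}$ it tolerates tends to $1$ as $\theta=1-2r/n$ tends to $0$. Their condition requires $1-\delta_{2r}$ to be at least of order $\theta$. We determine how far this can be relaxed. First, we find the exact threshold for recovering *every* ground truth, for all $n$ and $r$. Second, and mainly, we prove that for small $\theta$ and large $n$, any operator with $1-\delta_{2r}\ge C\theta^5\log^4(1/\theta)$ recovers *all but an exponentially small fraction* of the ground truths. Third, we prove that the exponent $5$ is optimal: there are operators with $1-\delta_{2r}\ge c\theta^5/\log(1/\theta)$ for which the SDP fails on all but an exponentially small fraction.

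## 1 Introduction

Phase retrieval, quantum tomography and state estimation in power networks all ask for a low-rank positive semidefinite (PSD) matrix that matches given linear measurements. One can solve a convex SDP relaxation, or run local search on the Burer-Monteiro (B-M) factorization. The worst-case guarantee of the SDP improves with the rank of the solution, while that of the B-M method does not. This paper measures the size of that improvement.

### 1.1 Problem Formulation

Let $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^d$ be linear, and let $M^*\succeq0$ have rank $r$. The SDP is

$$\min_M\ \operatorname{tr}M\qquad\text{s.t.}\quad \mathcal A(M)=\mathcal A(M^*),\quad M\succeq0.\tag{1}$$

It *recovers* $M^*$ if $M^*$ is its unique minimizer.

### 1.2 Background and Related Work

**Definition 1** (Recht, Fazel and Parrilo 2010). The restricted isometry property (RIP) constant $\delta_{2r}$ of $\mathcal A$ is the least $\delta\ge0$ such that
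$$(1-\delta)\|X\|_F^2\le\|\mathcal A(X)\|^2\le(1+\delta)\|X\|_F^2\qquad\text{whenever }\operatorname{rank}X\le2r.$$

If $n\le2r$, then $\delta_{2r}<1$ makes $\mathcal A$ injective, so we assume $n>2r$. Yalcin et al. (2022, Theorem 4) proved that (1) recovers $M^*$ if

$$\delta_{2r}<\max\Big\{\frac12,\ \frac{2r}{n+(n-2r)(2\lceil n/r\rceil-5)}\Big\}.\tag{2}$$

The right side equals $r/(n-r)$ for $n\le3r$ and $1/2$ otherwise. By comparison, the B-M threshold is $1/2$ for every $r<n$ (Zhang 2021).

The nuclear norm theorem of Cai and Zhang (2014) allows $1/2$ in (2) to be replaced by $1/\sqrt2$. Their examples, and those of Davies and Gribonval (2009), show that no larger constant works for all $n$ and $r$. Sharp dimension-free conditions are now also known for the matrix LASSO (McRae and Zhang 2026; Zhang 2026). The counterexamples in the last paper come within $1/r$ of the threshold. The best earlier bound for (1) that we know is therefore $\max\{1/\sqrt2,\ r/(n-r)\}$.

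These results concern all ground truths at once. Recovering most signals is known to be easier for Gaussian operators (Recht, Xu and Hassibi 2008) and for incoherent dictionaries (Tropp 2008). We study this question for an arbitrary fixed operator of which only the RIP constant is known.

### 1.3 Our Contributions

1. We replace (2) by the exact threshold for recovering every ground truth (Theorem 1). It is strictly larger than both earlier bounds when $2r<n<(2+\sqrt2)r$.
2. Our main result (Theorem 2) goes far past this threshold for most ground truths. With $\theta=1-2r/n$, the required gap $1-\delta_{2r}$ falls from order $\theta$ to order $\theta^5\log^4(1/\theta)$.
3. We show that the exponent $5$ cannot be increased (Theorem 3). We also show that the new condition admits kernels of dimension proportional to $n^2$, which (2) does not when $\theta$ is small (Proposition 3).

## 2 Notations

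Put $s=n-2r$. The space of real symmetric matrices is $\mathbb S^n$, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. We use the normalizations
$$\tau(X)=\operatorname{tr}(X)/n,\qquad |X|_1=\|X\|_*/n,\qquad |X|_2=\|X\|_F/\sqrt n.$$
The sum of squares of the $s$ smallest singular values of $X$ is $\operatorname{tail}(X)$. The positive and negative parts of $X\in\mathbb S^n$ are $X_\pm\succeq0$. For a subspace $\mathcal V$, $\Pi_{\mathcal V}$ is the orthogonal projector and $X_{\mathcal V}$ is the compression of $X$ to $\mathcal V$.

A GOE matrix is symmetric with independent centered Gaussian entries, of variance $1/n$ above the diagonal and $2/n$ on it. The letters $c,C$ denote positive absolute constants that may change between occurrences. The phrase "$n$ large" and the terms $o(1)$ depend only on parameters declared fixed, and never on $\mathcal A$.

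## 3 Recovery of Every Ground Truth

Let $\mathcal K=\ker\mathcal A\cap\mathbb S^n$, and let $\mathcal U$ be the column space of $M^*$. If recovery fails, some feasible $M\ne M^*$ has no larger trace. Then $E=M^*-M$ satisfies

$$E\in\mathcal K\setminus\{0\},\qquad\operatorname{tr}E\ge0,\qquad E_{\mathcal U^\perp}\preceq0.\tag{3}$$

Conversely, suppose that (3) holds and that either $E_{\mathcal U^\perp}\prec0$ or $E\mathcal U\subseteq\mathcal U$. Then $M^*-tE$ is feasible for small $t>0$, so recovery fails. The next lemma relates the kernel to the RIP constant.

**Lemma 1.** (i) If $s\le2r$, then $\operatorname{tail}(E)\ge\frac12(1-\delta_{2r})\|E\|_F^2$ for all $E\in\mathcal K$.

(ii) Let $0<\lambda\le1$. A subspace of $\mathbb S^n$ on which $\operatorname{tail}(E)\ge\lambda\|E\|_F^2$ is the kernel of an operator with $\delta_{2r}\le(1-\lambda)/(1+\lambda)$.

**Theorem 1.** Define
$$\delta^*(n,r)=\begin{cases}\dfrac{(n-r)^2+r^2}{n^2-2r^2},&2r<n\le(2+\sqrt2)r,\\[2mm] 1/\sqrt2,&n>(2+\sqrt2)r.\end{cases}$$
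If $\delta_{2r}<\delta^*(n,r)$, then (1) recovers every PSD matrix of rank at most $r$. For every PSD matrix $M^*$ of rank $r$, there is an operator with $\delta_{2r}=\delta^*(n,r)$ for which (1) does not recover $M^*$.

The first branch exceeds $1/\sqrt2$, and it exceeds $r/(n-r)$ by $ns^2/((n-r)(n^2-2r^2))$. For $n=5r/2$, the threshold is $13/17\approx0.765$, while (2) gives $2/3$.

The proof refines the polytope decomposition of Cai and Zhang (2014) by pivotal sampling (Deville and Tillé 1998). Johnston et al. (2018) used a decomposition with the same covariance property in quantum information theory.

For $s=\theta n$, Theorem 1 gives $1-\delta^*=2\theta+O(\theta^2)$. A better rate is therefore possible only if some ground truths are given up.

## 4 Recovery of Most Ground Truths

### 4.1 Sharper RIP Bound for SDP

We measure sets of column spaces by the uniform probability measure on the $r$-dimensional subspaces of $\mathbb R^n$. The nonzero eigenvalues of $M^*$ remain arbitrary.

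**Definition 2.** A subspace of $\mathbb S^n$ is *$(\theta,\gamma)$-spread* if each of its nonzero elements $E$ has fewer than $\theta n$ eigenvalues in $(-\gamma|E|_2,\gamma|E|_2)$.

Since $\operatorname{tail}(E)\le s\,\sigma_{2r+1}(E)^2$, Lemma 1(i) shows that

$$s\le\theta n\le n/2\ \text{ and }\ 1-\delta_{2r}\ge2\theta\gamma^2\quad\Longrightarrow\quad\mathcal K\text{ is }(\theta,\gamma)\text{-spread}.\tag{4}$$

Two facts restrict such a subspace. The first is topological. Its case $k=1$ goes back to Adams, Lax and Phillips (1965), and Kech, Vrana and Wolf (2015) proved related bounds for quantum tomography.

**Lemma 2.** Let $1\le k<n$. If every nonzero matrix in a subspace of $\mathbb S^n$ has nullity less than $k$, then the subspace has dimension at most $2k^2+2k\log_2(2n)$.

The second says that a Gaussian matrix with small covariance has many eigenvalues near zero, on a scale set by its nuclear norm.

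**Lemma 3.** Fix $R>0$ and $0<\zeta\le\Lambda$. Let $G$ be a centered Gaussian element of $\mathbb S^n$ such that

$$\mathbb E|G|_1\le\Lambda,\qquad\mathbb E|G|_2^2\le R^2,\qquad\mathbb E\langle G,X\rangle^2\le n^{-1/3}\|X\|_F^2\ \text{ for all }X.\tag{5}$$

Then the expected fraction of eigenvalues of $G$ in $[-3\zeta,3\zeta]$ is at least $\zeta/(16\Lambda)-o(1)$.

Let $g$ be a standard Gaussian element of $\mathcal K$ for the inner product $\tau(XY)$. Define the width
$$w(\mathcal K)=\mathbb E\max\{\tau(gE):E\in\mathcal K,\ |E|_1\le1\}.$$
Each of Lemmas 2 and 3 contributes one factor $\theta$ to the following estimate.

**Proposition 1.** Fix $0<\theta\le1/32$ and $\gamma\ge2\theta^2$. If $\mathcal K$ is $(\theta,\gamma)$-spread and $n$ is large, then $|E|_2\le\theta^{-2}|E|_1$ on $\mathcal K$, and
$$w(\mathcal K)\le C\,\frac{\theta^2\log(1/\theta)}{\gamma}\,n.$$

A kernel of small width rarely contains a solution of (3).

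**Proposition 2.** There is an absolute constant $c_1>0$ with the following property. Fix $R\ge2$, and let $n$ be large. If $|E|_2\le R|E|_1$ on $\mathcal K$ and $w(\mathcal K)\le c_1n/\log R$, then the set of $\mathcal U$ for which (3) has a solution has measure at most $\exp(-cn^2/R^2)$.

Combining the two propositions gives the main result.

**Theorem 2.** There are absolute constants $C,c,\theta_0>0$ with the following property. Fix $\theta\in(0,\theta_0]$, let $n$ be large, and let $n-2r\le\theta n$. Let $\mathcal A$ be any operator with
$$\delta_{2r}\le1-C\theta^5\log^4(1/\theta).$$
Then there is a set of column spaces of measure at least $1-\exp(-c\theta^4n^2)$ such that (1) recovers every PSD matrix whose column space is in this set.

### 4.2 SDP Fails Beyond the Bound

The converse uses a random kernel and the following overcrowding estimate. It is in the spirit of Szarek (1991) and Nguyen (2018). We prove the version needed here, which allows an arbitrary mean.

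**Lemma 4.** Let $A\in\mathbb S^n$, let $\Gamma$ be a GOE matrix, and let $a$ be an integer with $1\le a\le n/32$. The probability that $A+\Gamma$ has at least $32a$ eigenvalues in $[-t,t]$ is at most $2(2tn/a)^{a^2}$.

**Theorem 3.** There are absolute constants $c,\theta_0>0$ with the following property. Fix $\theta\in(0,\theta_0]$, let $n$ be large, and let $\theta n\le n-2r\le n/2$. Then there are an operator with
$$\delta_{2r}\le1-c\,\theta^5/\log(1/\theta)$$
and a set of column spaces of measure at least $1-e^{-cn}$ such that no ground truth with column space in this set is a minimizer of (1).

Thus the critical value of $1-\delta_{2r}$ is $\theta^5$ up to logarithmic factors. The last result explains why it matters that the exponent exceeds $3$.

**Proposition 3.** Fix a sufficiently small rational $\theta>0$, let $n$ be large, and let $s=\theta n$.

(i) If $\dim\mathcal K\ge n^{4/3}$, then $1-\delta_{2r}\le C\theta^3$.

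(ii) Some operator has $\dim\mathcal K\ge c\theta^2n^2/\log(1/\theta)$ and $1-\delta_{2r}\ge c\theta^3$.

In this regime, an operator satisfying (2), or even the condition of Theorem 1, must take a fraction $1-o(1)$ of the $n(n+1)/2$ possible independent measurements. Theorem 2 covers operators that omit a constant fraction.

## 5 Conclusions

As $\theta=1-2r/n$ decreases, the SDP needs $1-\delta_{2r}$ of order $\theta$ to recover every ground truth, but only $\theta^{5+o(1)}$ to recover most of them. The first threshold is exact for all $n$ and $r$. The second is proved for small fixed $\theta$ and large $n$, with unspecified absolute constants. A factor $\log^5(1/\theta)$ remains between Theorems 2 and 3.

## References

- Adams, J. F. 1962. Vector fields on spheres. *Ann. of Math.* 75.
- Adams, J. F.; Lax, P. D.; and Phillips, R. S. 1965. On matrices whose real linear combinations are nonsingular. *Proc. AMS* 16.
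- Ajanki, O.; Erdős, L.; and Krüger, T. 2019. Quadratic vector equations on complex upper half-plane. *Mem. AMS* 261.
- Bandeira, A. S.; Boedihardjo, M. T.; and van Handel, R. 2023. Matrix concentration inequalities and free probability. *Invent. Math.* 234.
- Cai, T. T.; and Zhang, A. 2014. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inf. Theory* 60.
- Davidson, K. R.; and Szarek, S. J. 2001. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1.
- Davies, M. E.; and Gribonval, R. 2009. Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$. *IEEE Trans. Inf. Theory* 55.
- Deville, J.-C.; and Tillé, Y. 1998. Unequal probability sampling without replacement through a splitting method. *Biometrika* 85.
- Helton, J. W.; Rashidi Far, R.; and Speicher, R. 2007. Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. *IMRN*.
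- Johnston, N.; Li, C.-K.; Plosker, S.; Poon, Y.-T.; and Regula, B. 2018. Some notes on the robustness of $k$-coherence and $k$-entanglement. arXiv:1806.00653.
- Karoubi, M. 1978. *K-Theory: An Introduction*. Springer.
- Kech, M.; Vrana, P.; and Wolf, M. M. 2015. The role of topology in quantum tomography. *J. Phys. A* 48.
- McRae, A. D.; and Zhang, R. Y. 2026. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.
- Meckes, E. 2019. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge.
- Nguyen, H. H. 2018. Random matrices: overcrowding estimates for the spectrum. *J. Funct. Anal.* 275.
- Pisier, G. 1989. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge.
- Recht, B.; Fazel, M.; and Parrilo, P. A. 2010. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Rev.* 52.
- Recht, B.; Xu, W.; and Hassibi, B. 2008. Necessary and sufficient conditions for success of the nuclear norm heuristic for rank minimization. arXiv:0809.1260.
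- Szarek, S. J. 1991. Condition numbers of random matrices. *J. Complexity* 7.
- Tropp, J. A. 2008. On the conditioning of random subdictionaries. *Appl. Comput. Harmon. Anal.* 25.
- Yalcin, B.; Ma, Z.; Lavaei, J.; and Sojoudi, S. 2022. Semidefinite programming versus Burer-Monteiro factorization for matrix sensing. arXiv:2208.07469.
- Zhang, R. Y. 2021. Sharp global guarantees for nonconvex low-rank matrix recovery in the overparameterized regime. arXiv:2104.10790.
- Zhang, R. Y. 2026. Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018.

## Appendices

We use the following published results.

**(F1)** If $n\ge3$ and $f$ is $L$-Lipschitz on $SO(n)$ in the Frobenius norm, then $\mathbb P(f\le\mathbb Ef-t)\le\exp(-cnt^2/L^2)$ under Haar measure (Meckes 2019, Chapter 5).

**(F2)** For an $N\times k$ standard Gaussian matrix with $N\ge k$, each of the events $\sigma_{\max}>\sqrt N+\sqrt k+t$ and $\sigma_{\min}<\sqrt N-\sqrt k-t$ has probability at most $e^{-t^2/2}$. A GOE matrix has norm greater than $3$ with probability at most $2e^{-n/4}$ (Davidson and Szarek 2001).

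**(F3)** Sudakov's inequality: an $\varepsilon$-separated subset of a set of Gaussian width $w$ has at most $\exp(Cw^2/\varepsilon^2)$ elements (Pisier 1989, Chapter 5).

**(F4)** Pisier's inequality: let $F(g)$ be a function of a standard Gaussian vector, with values in a space whose norm is within a factor $R$ of a Euclidean norm. Then $\sum_ig_i\,\mathbb E[g_iF]$ has $L^2$ norm at most $C(1+\log R)$ times that of $F$ (Pisier 1989, Chapter 2).

**(F5)** Let $G$ be a centered Gaussian element of $\mathbb S^n$ with $\|\mathbb EG^2\|\le\sigma^2$ and $\mathbb E\langle G,X\rangle^2\le v^2\|X\|_F^2$ for all $X$. For $t>0$, the equation $V^{-1}=tI+\mathbb E[GVG]$ has a unique positive definite solution $V_t$ (Helton, Rashidi Far and Speicher 2007). It satisfies
$$\|\mathbb E(\mathrm itI-G)^{-1}+\mathrm iV_t\|\le Cv^2\sigma^2t^{-5}$$
(Bandeira, Boedihardjo and van Handel 2023, Theorem 2.8).

**(F6)** In complex K-theory,
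$$K(\mathbb{RP}^{q-1})=\mathbb Z[L]/\big(L^2-1,\ 2^{\lceil q/2\rceil-1}(L-1)\big),$$
where $L$ is the complexified tautological line bundle (Adams 1962). Let $\mathrm{Gr}$ be the Grassmannian of $k$-planes in $\mathbb C^n$, and let its tautological bundle $S$ have formal roots $1+y_1,\dots,1+y_k$. The Schur polynomials $\mathsf s_\lambda(y)$ with at most $k$ rows and $\lambda_1\le n-k$ form a $\mathbb Z$-basis of $K(\mathrm{Gr})$, and the others vanish. Moreover, $K(\mathbb{RP}^{q-1}\times\mathrm{Gr})=K(\mathbb{RP}^{q-1})\otimes K(\mathrm{Gr})$ (Karoubi 1978, Section IV.3).

### A. Proof of Lemma 1

(i) Split the eigendecomposition as $E=E_1+E_2$, where $E_2$ holds the $s$ eigenvalues of least modulus. Both parts have rank at most $2r$, and $\mathcal A(E_1)=-\mathcal A(E_2)$. Hence $(1-\delta_{2r})\|E_1\|_F^2\le(1+\delta_{2r})\|E_2\|_F^2$, which rearranges to the claim.

(ii) Call the subspace $\mathcal K$. If $\operatorname{rank}X\le2r$ and $E\in\mathcal K$, von Neumann's trace inequality gives $\langle E,X\rangle^2\le(1-\lambda)\|E\|_F^2\|X\|_F^2$. Thus $\lambda\|X\|_F^2\le\|\Pi_{\mathcal K^\perp}X\|_F^2\le\|X\|_F^2$, where the complement is taken in $\mathbb R^{n\times n}$.Take $\mathcal A=\sqrt{2/(1+\lambda)}\,\Pi_{\mathcal K^\perp}$. This is the projector construction of Davies and Gribonval (2009). ∎

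### B. Proof of Theorem 1

*Sufficiency.* Suppose that $\delta=\delta_{2r}<1$ and recovery fails. Take $E$ as in (3). Identify the matrices that are diagonal in an eigenbasis of $E$ with vectors, so that $E$ becomes $e$ with $|e_1|\ge\dots\ge|e_n|$. Put
$$\ell=\frac{1-\delta}{1+\delta},\qquad Q(x)=\frac{\|\mathcal A(x)\|^2}{1+\delta},\qquad D(x)=\|x\|^2-Q(x).$$
Then $0\le D(x)\le(1-\ell)\|x\|^2$ for $2r$-sparse $x$, and $e_{2r+1}\ne0$. Since $e$ has at most $r$ positive entries and a nonnegative sum, $\sum_{i\le r}|e_i|\ge\sum_{i>r}|e_i|$.

Let $h$ be the least integer in $[r,2r-1]$ with $(2r-h)|e_{h+1}|\le\sum_{i>h}|e_i|$. The value $2r-1$ always qualifies. Put $B=2r-h$, and scale $e$ so that $\sum_{i>h}|e_i|=B$. Then $|e_i|\le1$ for $i>h$. If $h>r$, minimality gives $(B+1)|e_h|>|e_h|+B$, so $|e_h|>1$. Hence $\sum_{i>r}|e_i|\ge r$.

Write $e=u+v$, where $u$ holds the first $h$ entries. By Cauchy-Schwarz,
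$$A:=\|u\|^2\ge r+(r-B),\qquad\|v\|^2\ge B^2/(B+s).$$

We round $v$ at random. While some entry has modulus in $(0,1)$, two entries do, because the moduli sum to an integer. Transfer modulus between these two until one reaches $0$ or $1$, choosing the direction at random so that the step has mean zero.

The process ends at a vector $y$ with $\mathbb Ey=v$ and exactly $B$ nonzero entries, all equal to $\pm1$. Its steps are $2$-sparse martingale differences. Therefore $\mathbb ED(y-v)$ is the sum of the expected values of $D$ on the steps, and it is nonnegative.

Put $H=\|v\|^2+\mathbb ED(y-v)$. Since $\mathcal A(v)=-\mathcal A(u)$, averaging $D$ over the $2r$-sparse vectors $\alpha u+\beta y$ gives
$$0\le A\alpha^2+H\beta^2-Q(u)(\alpha-\beta)^2\le(1-\ell)(A\alpha^2+B\beta^2).$$
The left inequality at $(\alpha,\beta)=(H,-A)$ gives $Q(u)\le AH/(A+H)$. The middle expression is therefore at least $(A\alpha+H\beta)^2/(A+H)$. The right inequality at $(1,H/B)$ now yields
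$$\ell\le\frac{H(B-H)}{B(A+H)}.$$
In particular $H<B$, so $H=B^2/(B+x)$ for some $x\in(0,s]$. Using $B\le r$ and the bound on $A$,
$$\frac1\ell\ge\frac{B+x+A(1+x/B)^2}{x}\ge\frac{r+x+r(1+x/r)^2}{x}=3+\frac{2r}x+\frac xr.$$
The last expression is smallest at $x=\min\{s,\sqrt2r\}$, where it equals $(1+\delta^*)/(1-\delta^*)$. Thus $\delta\ge\delta^*$.

*Necessity.* Rotate so that $\mathcal U$ is spanned by the first $r$ coordinates. It suffices to find an operator with $\delta_{2r}\le\delta^*$ that annihilates $E=\operatorname{diag}(I_r/r,-I_m/m,0)$ for some $m$. Sufficiency then forces $\delta_{2r}=\delta^*$.

If $n\le(2+\sqrt2)r$, take $m=n-r$. Apply Lemma 1(ii) to the span of $E$, with $\lambda=rs/(nm)$.

Otherwise, put
$$\delta=1/\sqrt2,\qquad m=\min\{n-r,3r\},\qquad\beta=\frac r{m-r}\in[\tfrac12,\delta],\qquad\alpha=3\beta-2\in[-\tfrac12,\tfrac12].$$
Partition a matrix $X$ of order $r+m$ into blocks of sizes $r$ and $m$. Let $a=\operatorname{tr}X_{11}/\sqrt r$, $b=\operatorname{tr}X_{22}/\sqrt r$ and $N=\|X_{12}\|_F^2+\|X_{21}\|_F^2$. With $X_{ii}^0$ denoting traceless parts, define
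$$Q(X)=(1+\alpha)\|X_{11}^0\|_F^2+(1+\beta)\|X_{22}^0\|_F^2+\big(1+\tfrac{\alpha+\beta}2\big)N+\tfrac12(a+b)^2.$$
This form is PSD and vanishes at $E$.

Let $\operatorname{rank}X\le2r$ and $\epsilon=\pm1$. Put $P=\delta-\epsilon\alpha$, $R=\delta-\epsilon\beta$ and $\omega=1+\epsilon\sqrt2$. Then $P,R\in[0,2\delta]$ and $P-R\omega^2=\sqrt2(2\beta-1)\ge0$. Since $(1+\beta)r/m=\beta$,

$$\delta\|X\|_F^2-\epsilon\big(Q(X)-\|X\|_F^2\big)=W-Pa^2-Rb^2+2\delta\min_t\big[(a-t)^2+(b-t\omega)^2\big],\tag{6}$$

where $W=P\|X_{11}\|_F^2+R\|X_{22}\|_F^2+\frac{P+R}2N$. Here we used that the form $\frac12(a+b)^2-a^2$ has eigenvalues $\pm\delta$, with eigenvector $(1,\omega)$ for $\epsilon\delta$.

Let $Y=JXJ$ with $J=\operatorname{diag}(P^{1/4}I_r,R^{1/4}I_m)$. Then $\operatorname{rank}Y\le2r$ and $W\ge\|Y\|_F^2$. The $2r$ largest squared singular values of $Z=r^{-1/2}\operatorname{diag}(\sqrt P\,I_r,\sqrt R\,\omega I_m)$ sum to $P+R\omega^2$. Hence, for every $t$,
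$$W\ge2t\langle Z,Y\rangle-t^2(P+R\omega^2)=Pa^2+Rb^2-P(a-t)^2-R(b-t\omega)^2.$$
So (6) is nonnegative for both signs, that is, $|Q(X)-\|X\|_F^2|\le\delta\|X\|_F^2$.

Finally, let $\|\mathcal A(X)\|^2$ be $Q$ of the leading block of order $r+m$ plus the squares of all remaining entries. ∎

### C. Proof of Lemma 2

Let the subspace have dimension $q\ge1$, and identify its set of lines with $\mathbb{RP}^{q-1}$. Over $\mathbb{RP}^{q-1}\times\mathrm{Gr}$, the rule $E\otimes x\mapsto Ex$ defines a section of $\operatorname{Hom}(L\otimes S,\mathbb C^n)$. It vanishes nowhere, because no nonzero $E$ annihilates a $k$-plane. Its Koszul complex is therefore exact, which gives
$$\prod_{i=1}^k\big(1-L(1+y_i)\big)^n=0\quad\text{in }K(\mathbb{RP}^{q-1})\otimes K(\mathrm{Gr}).$$
By (F6), $L\mapsto-1$ defines a ring homomorphism $K(\mathbb{RP}^{q-1})\to\mathbb Z/2^{\lceil q/2\rceil}$. Thus $2^{\lceil q/2\rceil}$ divides, in $K(\mathrm{Gr})$, the element
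$$\prod_{i=1}^k(2+y_i)^n=\sum_\lambda2^{kn-|\lambda|}\,\mathsf s_{\lambda'}(1^n)\,\mathsf s_\lambda(y).$$
The expansion is the dual Cauchy identity. By the hook-content formula, the coefficient of the $k\times(n-k)$ rectangle is
$$2^{k^2}\prod_{i=1}^k\prod_{j=1}^k\frac{n+j-i}{i+j-1}.$$
For fixed $i$, the numerators and the denominators each run over $k$ consecutive positive integers below $2n$. Their numbers of multiples of any power of $2$ differ by at most one. The coefficient therefore has $2$-adic valuation at most $k^2+k\log_2(2n)$, and this bounds $q/2$. ∎

### D. Proof of Lemma 3

Let $\Pi$ project onto the eigenspaces of $\mathbb EG^2$ with eigenvalues at most $n^{1/4}$. Its nullity is at most $R^2n^{3/4}$. Replacing $G$ by $\Pi G\Pi$ preserves (5) and changes the number of eigenvalues in any interval by $o(n)$. We may thus assume $\|\mathbb EG^2\|\le n^{1/4}$, so that $v^2\sigma^2\le n^{-1/12}$ in (F5).

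Let $\mu$ be the expected spectral distribution of $G$. For fixed $t>0$, (F5) gives
$$p(t):=\int\frac t{x^2+t^2}\,d\mu(x)=\tau(V_t)+o(1).$$

We claim that $\tau(V_t)$ is nonincreasing. Consider the matrix version of a functional of Ajanki, Erdős and Krüger (2019):
$$J_t(V)=t\,\tau(V)+\tfrac12\mathbb E\,\tau(VGVG)-\tau(\log V),\qquad V\succ0.$$
The middle term is nonnegative, so $J_t$ attains its minimum. Stationarity is the equation in (F5), so the minimizer is $V_t$. Adding $J_t(V_t)\le J_t(V_{t'})$ and $J_{t'}(V_{t'})\le J_{t'}(V_t)$ gives $(t'-t)(\tau(V_{t'})-\tau(V_t))\le0$, as claimed.

By Markov's inequality, $\mu([-2\Lambda,2\Lambda])\ge1/2$, so $p(2\Lambda)\ge1/(8\Lambda)$. Consequently,
$$p(\zeta)\ge p(2\zeta)-o(1),\qquad p(\zeta)\ge1/(8\Lambda)-o(1).$$
The function
$$\frac{3\zeta^2}{x^2+\zeta^2}-\frac{4\zeta^2}{x^2+4\zeta^2}=\frac{\zeta^2(8\zeta^2-x^2)}{(x^2+\zeta^2)(x^2+4\zeta^2)}$$
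is at most $2$ everywhere and is negative for $|x|>3\zeta$. Integrating it gives
$$2\mu([-3\zeta,3\zeta])\ge3\zeta p(\zeta)-2\zeta p(2\zeta)\ge\zeta/(8\Lambda)-o(1).\qquad∎$$

### E. Proof of Proposition 1

Put $R=\theta^{-2}$ and $q=\dim\mathcal K$. By Definition 2, $|E|_2\ge|E|_1\ge(1-\theta)\gamma|E|_2\ge|E|_2/R$ on $\mathcal K$. Lemma 2 with $k=\lceil\theta n\rceil$ gives $\sqrt q\le2\theta n$.

We first show that every centered Gaussian element $G$ of $\mathcal K$ satisfying (5) obeys

$$(\mathbb E|G|_2^2)^{1/2}\le96\,\theta\Lambda/\gamma+o(1).\tag{7}$$

Apply Lemma 3 with $\zeta=32\theta\Lambda$. With probability at least $\theta-o(1)$, at least $\theta n$ eigenvalues of $G$ lie in $[-3\zeta,3\zeta]$. On that event, Definition 2 forces $\gamma|G|_2\le3\zeta$. By (5) and the Gaussian Poincaré inequality, $|G|_2$ has variance at most $n^{-4/3}$. This proves (7).

Now let $E(g)$ be a measurable maximizer in the definition of $w(\mathcal K)$. Define a linear map on the Euclidean space $(\mathcal K,|\cdot|_2)$ by
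$$\mathcal LX=\mathbb E[\tau(gX)\,E(g)].$$
Then $\mathcal Lg$ is the linear part of $E(g)$, and $\operatorname{tr}\mathcal L=w(\mathcal K)$. Bessel's inequality bounds the Hilbert-Schmidt norm by $\|\mathcal L\|_{\rm HS}\le R$. By (F4), $\mathbb E|\mathcal Lg|_1\le\Lambda:=C\log(1/\theta)$.

Obtain $\mathcal L'$ from $\mathcal L$ by deleting its singular values above $n^{-2/3}$. The deleted values sum to at most $R^2n^{2/3}$, so
$$w(\mathcal K)\le R^2n^{2/3}+\sqrt q\,\|\mathcal L'\|_{\rm HS}.$$
The matrix $G=\mathcal L'g$ is a conditional expectation of $\mathcal Lg$. Hence $\mathbb E|G|_1\le\Lambda$ and $\mathbb E|G|_2^2=\|\mathcal L'\|_{\rm HS}^2\le R^2$. Also,
$$\mathbb E\langle G,X\rangle^2\le n^2n^{-4/3}|X|_2^2=n^{-1/3}\|X\|_F^2.$$
Thus (7) applies and gives $w(\mathcal K)\le192\,\theta^2\Lambda n/\gamma+o(n)$. ∎

### F. Proof of Proposition 2

Let $T=\{E\in\mathcal K:|E|_1=1,\ \operatorname{tr}E\ge0\}$. On $T$ we have $\operatorname{tr}E_-\le n/2\le\operatorname{tr}E_+$. Put $\psi(E)=\|(E_{\mathcal U^\perp})_+\|_F$, which is $1$-Lipschitz in the Frobenius norm. We must show that $\psi>0$ on $T$ with high probability.

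*Step 1: sorting by scale.* Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $E\in T$. Call $E$ *flat* if $\sum_i(\lambda_i-10)_+\le n/24$.

Put $j_0=\lfloor n/(48R)^2\rfloor$. Any $j_0$ eigenvalues have total modulus at most $R\sqrt{j_0n}\le n/48$. If $E$ is not flat, the eigenvalues $\lambda_j>10$ with $j>j_0$ therefore sum to at least $n/48$. Since $\sum_{j_0<j\le n}1/j\le C\log R$, some $j>j_0$ satisfies

$$\lambda_j\ge h_j:=\max\Big\{10,\ \frac{c_2n}{j\log R}\Big\},\tag{8}$$

where $c_2\in(0,1]$ is absolute. Let $T_j$ consist of the $E\in T$ satisfying (8), and add the flat elements to $T_n$. Note that $h_n=10$. The sets $T_j$ with $j_0<j\le n$ cover $T$.

*Step 2: one matrix.* Fix $E\in T_j$, and write $h=h_j$. We claim that, for an absolute $c_3>0$,

$$\mathbb P\big(\psi(E)\le h\sqrt j/400\big)\le e^{-c_3jn}.\tag{9}$$

Let $\mathcal N$ be spanned by the eigenvectors of $E$ with eigenvalues at least $-8$. Its dimension $n'$ is at least $15n/16$. On $\mathcal N$, let $F$ have the eigenvectors of $E$ and the eigenvalues $\min\{\lambda_i,h\}$. Then $F\preceq E_{\mathcal N}$ and $\|F\|\le h$.

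The space $\mathcal V=\mathcal U^\perp\cap\mathcal N$ is a uniformly distributed subspace of $\mathcal N$ of dimension $k=n'-r\ge7n'/15$. By the min-max principle,
$$\psi(E)\ge f:=\|(F_{\mathcal V})_+\|_F.$$
Moreover, $f$ is $2h$-Lipschitz in the rotation that generates $\mathcal V$. By (F1), it suffices to show that $\mathbb Ef\ge h\sqrt j/200$.

By invariance, for symmetric $X$ on $\mathcal N$,
$$\mathbb E[\Pi_{\mathcal V}X\Pi_{\mathcal V}]=\alpha X+\beta\,(\operatorname{tr}X)\,I/n'.$$
Taking $X=I$ gives $\alpha+\beta=k/n'$. Taking the trace of this linear map gives $\alpha\binom{n'+1}2+\beta=\binom{k+1}2$. Thus $\alpha=(k/n')^2+O(1/n)\ge1/5$ and $\beta\le1$. Taking $X$ to be PSD of rank one shows $\beta\ge0$.

For any nonzero subspace $\mathcal W\subseteq\mathcal N$, it follows that
$$\sqrt{\dim\mathcal W}\ \mathbb Ef\ \ge\ \mathbb E\operatorname{tr}(\Pi_{\mathcal V}\Pi_{\mathcal W}\Pi_{\mathcal V}F)=\alpha\operatorname{tr}F_{\mathcal W}+\beta\,\frac{\dim\mathcal W}{n'}\operatorname{tr}F.$$

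- If (8) holds, let $\mathcal W$ be spanned by the top $j$ eigenvectors. Since $\operatorname{tr}F\ge-n/2$, the right side is at least $hj/5-j\ge hj/10$.
- If $E$ is flat and $j=n$, let $\mathcal W$ be the positive eigenspace. Then $\operatorname{tr}F_{\mathcal W}\ge11n/24$ and $\operatorname{tr}F\ge-n/24$, so the right side is at least $n/20$.

In both cases $\mathbb Ef\ge h\sqrt j/200$, which proves (9).

*Step 3: all matrices.* Take a maximal subset of $T_j$ with Frobenius separation $h_j\sqrt j/400$. Its separation in $|\cdot|_2$ is at least $c\sqrt{n/j}/\log R$. By (F3), the logarithm of its size is at most
$$C\,w(\mathcal K)^2\,(j/n)\log^2R\le c_3jn/2,$$
provided $c_1$ is small enough. By (9) and the Lipschitz property, $\psi>0$ on $T_j$ except with probability $e^{-c_3jn/2}$. Summing over $j>j_0$ finishes the proof. ∎

### G. Proof of Theorem 2

Put $\gamma=C_1\theta^2\log^2(1/\theta)$ with a large absolute constant $C_1$, and take $C=2C_1^2$ in the statement. By (4), $\mathcal K$ is $(\theta,\gamma)$-spread. For $C_1$ large enough, Proposition 1 gives the hypotheses of Proposition 2 with $R=\theta^{-2}$. Hence (3) has no solution outside a set of $\mathcal U$ of measure at most $\exp(-c\theta^4n^2)$. ∎

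### H. Proof of Lemma 4

Let $\mathcal E$ be the event in question. Let $O$ be an independent Haar orthogonal matrix, and put $X=O^T(A+\Gamma)O$.

On $\mathcal E$, choose $32a$ orthonormal eigenvectors of $A+\Gamma$ with eigenvalues in $[-t,t]$, and let $\mathcal W$ be the image of their span under $O^T$. Given $\Gamma$, this subspace is uniformly distributed. With conditional probability at least $1/2$,

$$\|\Pi_{\mathcal W}z\|\ge\sqrt{a/n}\,\|z\|\quad\text{for all }z\text{ supported on the first }2a\text{ coordinates}.\tag{10}$$

To see this, fix $\mathcal W$ instead, and generate the $2a$-dimensional space as the range of an $n\times2a$ standard Gaussian matrix. By (F2), with probability at least $1-2e^{-2a}$, this matrix has norm at most $2\sqrt n$ and its $32a\times2a$ block in $\mathcal W$ has least singular value at least $2\sqrt a$.

Choose an $a$-dimensional space $\mathcal N$ of vectors $x$ with $x_i=0$ for $i\le a$ and $(Xx)_i=0$ for $i>2a$. It can be chosen as a function of the entries $X_{ij}$ with $i,j>a$. On the intersection of $\mathcal E$ and (10), every $x\in\mathcal N$ satisfies
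$$\sqrt{a/n}\,\|Xx\|\le\|\Pi_{\mathcal W}Xx\|\le t\|x\|.$$

Apply the first $a$ rows of $X$ to an orthonormal basis of $\mathcal N$. On the same event, the resulting $a\times a$ matrix has Frobenius norm at most $t\sqrt n$. Given $O$ and $(X_{ij})_{i,j>a}$, its entries are independent Gaussians of variance $1/n$. Multiplying their maximal joint density by the volume of the ball gives
$$\tfrac12\mathbb P(\mathcal E)\le\Big(\frac n{2\pi}\Big)^{a^2/2}\Big(\frac{2\pi e}{a^2}\Big)^{a^2/2}(t\sqrt n)^{a^2}\le(2tn/a)^{a^2}.\qquad∎$$

### I. Proof of Theorem 3

For a small absolute constant $c_0>0$, put
$$\varepsilon=\frac{c_0\theta^2}{\log(1/\theta)},\quad k=\lfloor\varepsilon n\rfloor,\quad\eta=\frac{\sqrt\varepsilon}{25},\quad a=\Big\lfloor\frac{\theta n}{64}\Big\rfloor,\quad t=\frac a{6n}.$$
Let $\mathcal K_0$ consist of the symmetric matrices $Y$ with $Y_{ij}=0$ whenever $i,j>k$. Then $kn/2\le\dim\mathcal K_0\le\varepsilon n^2$, and these matrices have rank at most $2k$.

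Let the linear map $\Phi:\mathcal K_0\to\mathbb S^n$ send a $|\cdot|_2$-orthonormal basis to independent GOE matrices. For fixed $Y$ with $|Y|_2=1$, the matrix $\Phi(Y)$ is GOE. By (F2), with probability $1-o(1)$ we have $|\Phi(Y)|_2\le2|Y|_2$ for all $Y$. Define
$$\mathcal K=\{Y+\eta\Phi(Y)+xI:\ Y\in\mathcal K_0,\ x\in\mathbb R\}.$$

*The RIP constant.* We show that, with probability $1-o(1)$, every nonzero $E\in\mathcal K$ has at most $33a$ singular values below $\eta t|E|_2/6$. This is clear if $Y=0$, so normalize $|Y|_2=1$.

Suppose that $|x|\ge1$. Then $|E|_2\le3|x|$. On a subspace of codimension at most $2k+16\eta^2n\le a$, we have $Yz=0$ and $\|\eta\Phi(Y)z\|\le\|z\|/2$. There $\|Ez\|\ge|x|\,\|z\|/2$, which suffices.

Suppose that $|x|\le1$, so $|E|_2\le3$. Take $\theta^4$-nets for $Y$ and for $x$. If $c_0$ is small, the number of pairs of net points is at most
$$(3\theta^{-4})^{\varepsilon n^2+1}\le e^{a^2/2}.$$
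Apply Lemma 4 to $E'/\eta$ for each corresponding matrix $E'$. Each failure probability is at most $2\cdot3^{-a^2}$. So with probability $1-o(1)$, every $E'$ has fewer than $32a$ singular values in $[0,\eta t]$.

Some $E'$ satisfies $|E-E'|_2\le3\theta^4$. For small $\theta$, the difference has at most $36\theta^8n/(\eta t)^2\le a$ singular values above $\eta t/2$. The min-max principle now gives the claim.

Since $s-33a\ge\theta n/3$, every $E\in\mathcal K$ satisfies
$$\operatorname{tail}(E)\ge\frac\theta3\Big(\frac{\eta t}6\Big)^2\|E\|_F^2\ge\frac{c\,\theta^5}{\log(1/\theta)}\|E\|_F^2.$$
Lemma 1(ii) supplies an operator with kernel $\mathcal K$ and the stated RIP constant.

*Failure of the SDP.* Let $\Pi$ project onto the first $k$ coordinates. Given $\mathcal U$, put
$$Y=\Pi\,\Pi_{\mathcal U}+\Pi_{\mathcal U}\Pi\in\mathcal K_0,\qquad\xi=\|\Pi_{\mathcal U}\Pi\|_F.$$
Then $Y_{\mathcal U^\perp}=0$, $\operatorname{tr}Y=2\xi^2$ and $|Y|_2\le2\xi/\sqrt n$.

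Let $\mathcal U$ be uniform and independent of $\Phi$. We have $\mathbb E\xi^2=kr/n\ge k/4$. By (F1) and (F2), with probability at least $1-e^{-cn}$,

$$\xi^2\ge\varepsilon n/8\qquad\text{and}\qquad\|\Phi(Y)\|\le3|Y|_2.\tag{11}$$

By Fubini's theorem and Markov's inequality, we can fix $\Phi$ so that the RIP bound holds and (11) holds on a set of $\mathcal U$ of measure at least $1-e^{-cn/2}$. For such $\mathcal U$, take
$$E=Y+\eta\Phi(Y)-4\eta|Y|_2I\in\mathcal K.$$
Then $E_{\mathcal U^\perp}\prec0$, and
$$\operatorname{tr}E\ge2\xi^2-7\eta n|Y|_2\ge2\xi(\xi-7\eta\sqrt n)>0.$$
For any $M^*\succeq0$ with column space $\mathcal U$, subtracting a small multiple of $E$ gives a feasible matrix of smaller trace. ∎

### J. Proof of Proposition 3

(i) Let $q=\dim\mathcal K\ge n^{4/3}$. The matrix $G=g/\sqrt q$ satisfies (5) with $R=\Lambda=1$, and $\mathbb E|G|_2^2=1$. By (7), $\mathcal K$ is not $(\theta,100\theta)$-spread. Hence (4) gives $1-\delta_{2r}<2\cdot10^4\,\theta^3$.

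(ii) In the notation of Appendix I, take the kernel $\Phi(\mathcal K_0)$. Almost surely it has dimension at least $kn/2$. Apply the same net argument to the matrices $\Phi(Y)$ with $|Y|_2=1$. With probability $1-o(1)$, each has at most $33a$ singular values below $t/2$ and satisfies $|\Phi(Y)|_2\le2$. Thus $\operatorname{tail}(E)\ge c\theta^3\|E\|_F^2$ on this subspace, and Lemma 1(ii) applies. ∎
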